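\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ZM}{\mathcal Z}
\newcommand{\XM}{\mathcal X}
\newcommand{\OM}{\mathcal O}
\newcommand{\RB}{\mathbb R}
\newcommand{\IG}{I_{\rm G}}
\newcommand{\IA}{I_{\rm A}}
\newcommand{\IE}{I_{\rm E}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Universal Tensor Sliding Methods for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
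\maketitle

\begin{abstract}
We study monotone variational inequalities whose operator is a sum $F_1+\dots+F_m$ of a fixed number of monotone components.
Each component has its own tensor oracle of order $p_i\geq1$, and its $(p_i-1)$-th derivative is H\"older continuous with an unknown parameter $\nu_i\in[0,1]$ and an unknown constant.
We develop a universal method that queries every component, up to a constant factor, only as often as would be necessary if the other components were absent.
To find an $\epsilon$-weak solution, it makes $\OM(\epsilon^{-2/(3(p_i+\nu_i)-2)})$ calls to a convex gradient, $\OM(\epsilon^{-2/(3(p_i+\nu_i)-4)})$ calls to a general component with $p_i\geq2$, and $\OM(\epsilon^{-2/(1+\nu_i)})$ calls to a general component with $p_i=1$.
These bounds hold simultaneously, contain no logarithmic factors, and are each optimal among randomized algorithms.
\end{abstract}

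\section{Introduction}

Let $\ZM\subseteq\RB^d$ be a nonempty compact convex set. This paper is concerned with the variational inequality (VI)
\begin{align}
\label{eq:VI}
\text{find } z^*\in\ZM\quad\text{with}\quad \ip{F(z^*)}{z-z^*}\geq0\quad\text{for all }z\in\ZM,
\qquad F=F_1+\dots+F_m,
\end{align}
where each $F_i$ is monotone. The usual black-box problem is the case $m=1$.
Sums arise in games and saddle-point problems. For instance, the operator of $\min_x\max_y f(x)+\phi(x,y)-g(y)$ is a convex gradient plus a monotone coupling term, and these two parts may differ in smoothness and in the cost of evaluation.

For $m=1$, tensor methods are well understood when $\nabla^{p-1}F$ is Lipschitz continuous.
The Newton proximal extragradient method~\cite{ms12} and its higher-order extensions~\cite{bl22,abjs22,lj25} led to the complexity $\OM(\epsilon^{-2/(p+1)})$.
Chen et al.~\cite{halpern26} improved it to $\tilde\OM(\epsilon^{-1/p})$ by Halpern iteration.
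H.~Zhang et al.~\cite{hzhang26} and Jiang and Yoon~\cite{jy26} obtained $\tilde\OM(\epsilon^{-2/(3p-1)})$ for the tangent residual, and X.~Zhang et al.~\cite{xzhang26} obtained this bound without logarithms.
The exponent matches the lower bounds in~\cite{chen26,hzhang26,jy26}.
Convex minimization has the smaller optimal exponent $2/(3p+1)$~\cite{ms13,ass19,carmon22,kg22}.

Liu, Lui and Luo~\cite{lll22} considered the case in which $\nabla^{p-1}F$ is H\"older continuous with parameter $\nu$, for $p\geq2$.
They proved the bound $\OM(\epsilon^{-2/(p+\nu)})$ for known $\nu$, and their universal method, which does not use $\nu$, needs
\begin{align}
\label{eq:source}
\OM\big(\epsilon^{-2p/((p+1)(p-1+\nu))}\big)
\end{align}
oracle calls. They asked whether the loss caused by not knowing $\nu$ can be removed.
They also noted that both bounds are worse than those for convex minimization~\cite{gn20,carmon22}.

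When any of these VI methods is applied to a sum, all components are queried equally often, the least smooth component determines the exponent, and convex gradients receive no extra acceleration.
First-order methods can avoid such losses.
Accelerated mirror-prox~\cite{clo17} treats a convex gradient and a monotone operator at their respective rates; see also~\cite{lry26}.
Sliding methods~\cite{lan16,lo21} also separate the numbers of calls, and Nguyen and Gasnikov~\cite{ng26} developed them for H\"older-smooth problems with bilinear coupling.
At higher orders, Kamzolov et al.~\cite{kgd20} obtained a separation, up to logarithms, for minimizing a sum of convex functions.
We are not aware of a corresponding result for monotone VIs, even for two components with known Lipschitz constants.

In this paper, we prove such a separation for all orders and all H\"older parameters, by a method that is given no smoothness parameters.
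Our contributions are the following.
\begin{itemize}
\item We propose the universal tensor sliding method (UTS). If $\nabla^{p_i-1}F_i$ has H\"older parameter $\nu_i$ and constant $H_i$, and $\ZM$ has diameter at most $D$, then UTS finds an $\epsilon$-weak solution with
\[
\OM\Big(1+\big(H_iD^{p_i+\nu_i}/\epsilon\big)^{1/e_i}\Big)
\]
calls to $F_i$, for every $i$ at once (Theorem~\ref{thm:main}). Here $e_i$, defined in~\eqref{eq:exponents}, is the optimal convergence exponent for $F_i$ alone. The hidden constant depends only on $m$ and $\max_ip_i$.
\item We show that each of these bounds is optimal for the weak gap, even for randomized algorithms that may query the other components for free (Theorem~\ref{thm:lower}).
\end{itemize}
For $m=1$, our bound replaces~\eqref{eq:source} by $\OM(\epsilon^{-2/(3(p+\nu)-4)})$, which in particular answers the question of~\cite{lll22}.
The main content of the theorem is the case $m\geq2$.
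For example, let $F=\nabla f+G$, where $\nabla^2f$ and $\nabla^2G$ are Lipschitz continuous.
The optimal black-box bound is $\OM(\epsilon^{-2/5})$ calls to both parts, whereas UTS makes $\OM(\epsilon^{-2/7})$ calls to $\nabla f$ and $\OM(\epsilon^{-1/4})$ calls to $G$.
Table~\ref{tab:compare} gives the general comparison.

\begin{table}[t]
\caption{Oracle calls for an $\epsilon$-weak solution when $F_1$ is a convex gradient, $F_2$ is monotone, and $p_1,p_2\geq2$. Black-box methods are applied to the sum, and $(p,\nu)$ denotes the parameters of the less smooth component.}
\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lcccc@{}}
\toprule
Method & Calls to $F_1$ & Calls to $F_2$ & H\"older parameter & Reference\\
\midrule
$\nu$-ATEG & $\OM(\epsilon^{-\frac{2}{p+\nu}})$ & same & known & \cite{lll22}\\
UTEG & $\OM(\epsilon^{-\frac{2p}{(p+1)(p-1+\nu)}})$ & same & unknown & \cite{lll22}\\
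Accelerated Halpern & $\OM(\epsilon^{-\frac{2}{3p-1}})$ & same & $\nu=1$ & \cite{xzhang26}\\
UTS & $\OM(\epsilon^{-\frac{2}{3(p_1+\nu_1)-2}})$ & $\OM(\epsilon^{-\frac{2}{3(p_2+\nu_2)-4}})$ & unknown & Algorithm~\ref{alg:uts}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} states the assumptions and defines the subproblems used in the recursion.
Section~\ref{sec:sliding} reduces a VI to local VIs that are easier for all components.
Section~\ref{sec:universal} builds UTS from this reduction.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced norm of a multilinear map, and $B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$.

\begin{definition}[$\epsilon$-weak solution]
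A point $z\in\ZM$ is an $\epsilon$-weak solution of~\eqref{eq:VI} if
\[
\gap(z):=\max_{u\in\ZM}\ip{F(u)}{z-u}\leq\epsilon .
\]
\end{definition}

Our assumptions are those of~\cite{lll22}, imposed on each component and with order one allowed.

\begin{assumption}
\label{ass:monotone}
Each $F_i$ is monotone on $\ZM$. For $i$ in a given, possibly empty, set $\IG$, we have $F_i=\nabla f_i$ with $f_i$ convex on $\ZM$.
\end{assumption}

\begin{assumption}
\label{ass:bound}
The diameter of $\ZM$ is at most a given number $D>0$.
\end{assumption}

\begin{assumption}
\label{ass:holder}
Each $F_i$ is $p_i-1$ times continuously differentiable near $\ZM$, where $p_i\geq1$, and there are $\nu_i\in[0,1]$ and $H_i\geq0$ such that
\[
\|\nabla^{p_i-1}F_i(z)-\nabla^{p_i-1}F_i(u)\|\leq H_i\|z-u\|^{\nu_i}\qquad\text{for all }z,u\in\ZM .
\]
\end{assumption}

A call to oracle $i$ at $z\in\ZM$ returns $F_i(z),\dots,\nabla^{p_i-1}F_i(z)$. Values of $f_i$ are never used.
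As in~\cite{lll22}, we count oracle calls and assume that subproblems involving explicit polynomial models are solved exactly.

Write $p=\max_ip_i$ and $\sigma_i=p_i+\nu_i$.
We split the indices outside $\IG$ into $\IA=\{i\notin\IG:p_i\geq2\}$ and $\IE=\{i\notin\IG:p_i=1\}$; they will receive anchored and extragradient-type updates, respectively. Define
\begin{align}
\label{eq:exponents}
\kappa_i=\frac{H_iD^{\sigma_i}}{\epsilon},\qquad
(e_i,b_i)=
\begin{cases}
\big((3\sigma_i-2)/2,\ \sigma_i\big), & i\in\IG,\\
\big((3\sigma_i-4)/2,\ \sigma_i-1\big), & i\in\IA,\\
\big(\sigma_i/2,\ 1\big), & i\in\IE.
\end{cases}
\end{align}
Since $\sigma_i\geq2$ on $\IA$ and $\sigma_i\leq2$ on $\IE$, in all three cases we have
\begin{align}
\label{eq:relations}
e_i=b_i+\frac{\sigma_i-2}{2},\qquad \frac12\leq e_i\leq 2b_i-1,\qquad b_i\leq p+1 .
\end{align}

Let $\bar F_i(u;z)=\sum_{j=0}^{p_i-1}\frac1{j!}\nabla^jF_i(z)[u-z]^j$ be the Taylor model of $F_i$.
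Taylor's formula with integral remainder, applied to $F_i$ and to $\nabla F_i$, gives the standard bounds
\begin{align}
\label{eq:taylor}
\|F_i(u)-\bar F_i(u;z)\|\leq H_i\|u-z\|^{\sigma_i-1},\qquad
\|\nabla F_i(u)-\nabla_u\bar F_i(u;z)\|\leq H_i\|u-z\|^{\sigma_i-2}
\end{align}
for $z,u\in\ZM$, the second one for $p_i\geq2$.
We also use the fact that a VI with a continuous operator on a nonempty compact convex set has a solution~\cite{fp03}.

Our method is recursive, so we need a class of problems that is closed under rescaling and under replacing a component by its model.

\begin{definition}[Instance]
An instance $\Pi$ consists of
\begin{itemize}
\item a nonempty compact convex set $\XM\subseteq\ZM$, a bound $D_\Pi>0$ on its diameter, and an accuracy $\epsilon_\Pi>0$;
\item an explicit polynomial map $P$ that is monotone on $\XM$;
\item a set $S\subseteq\{1,\dots,m\}$ of \emph{live} indices and, for $i\in S$, an operator $G_i(x)=a_iF_i(s_ix+y_i)$, where $a_i,s_i>0$ and $y_i$ are known and $s_i\ZM+y_i\subseteq\ZM$.
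\end{itemize}
\end{definition}

Each $G_i$ is monotone on $\ZM$, and for $i\in\IG$ it is the gradient of a function $g_i$ that is convex on $\ZM$.
It satisfies Assumption~\ref{ass:holder} with the constant $H_i(\Pi)=a_is_i^{\sigma_i-1}H_i$, and its Taylor model costs one call to oracle $i$. We set
\begin{gather*}
\kappa_i(\Pi)=\frac{H_i(\Pi)D_\Pi^{\sigma_i}}{\epsilon_\Pi},\qquad
A=P+\sum_{i\in S\cap\IA}G_i,\qquad h=\sum_{i\in S\setminus\IA}h_i,\\
h_i(x,u)=\begin{cases}g_i(x)-g_i(u),&i\in\IG,\\ \ip{G_i(u)}{x-u},&i\in\IE.\end{cases}
\end{gather*}
By convexity or monotonicity,
\begin{align}
\label{eq:sandwich}
\ip{G_i(u)}{x-u}\leq h_i(x,u)\leq\ip{G_i(x)}{x-u}\qquad\text{for all }x,u\in\ZM .
\end{align}

\begin{definition}[Certificate]
A certificate for $\Pi$ is a triple $(x,A(x),\ell)$, where $x\in\XM$ and $\ell$ is an affine function with $\ell(u)\geq h(x,u)$ for all $u\in\ZM$. Its gap function is the affine function
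\[
\Gamma(u)=\ip{A(x)}{x-u}+\ell(u).
\]
The certificate \emph{solves} $\Pi$ if $\Gamma\leq\epsilon_\Pi$ on $\XM$.
\end{definition}

Note that $\ell$ is required to be an upper bound on all of $\ZM$, not only on $\XM$.
Every instance has a solving certificate: take an exact solution $x$ of the VI with operator $P+\sum_{i\in S}G_i$ on $\XM$, and let $\ell$ be the sum of the upper bounds in~\eqref{eq:sandwich}.
Problem~\eqref{eq:VI} is the instance $\Pi_0$ with data $\ZM,D,\epsilon$, with $P=0$, and with $G_i=F_i$ for all $i$.
For $\Pi_0$, the monotonicity of $A$ and~\eqref{eq:sandwich} give $\ip{F(u)}{x-u}\leq\Gamma(u)$. Hence a certificate that solves $\Pi_0$ contains an $\epsilon$-weak solution.

\section{The Anchored Sliding Method}
\label{sec:sliding}

In this section, we reduce an instance $\Pi$ to $\OM(n)$ local instances in which every $\kappa_i$ is divided, up to a constant, by its own factor $n^{e_i}$.
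The reduction makes no oracle calls of its own.
It combines three known updates under one potential function: the anchored proximal step~\cite{xzhang26,jy26} for $A$, the contracting proximal step~\cite{dn20} for the gradients, and the averaging of mirror-prox and dual extrapolation~\cite{nem04,nes07} for the indices in $\IE$.

Fix $\Pi$ and a point $x_0\in\XM$, and let
\[
\beta(t)=6D_\Pi^2\,t^{p+1}/\epsilon_\Pi,\qquad t\in[0,1].
\]
A \emph{state} $(t,x,\Lambda)$ consists of a time $t$, a point $x\in\XM$ and an affine function $\Lambda$. For $t>0$ we also store $A(x)$.
The initial state is $(0,x_0,0)$. With a state we associate the concave quadratic
\begin{align}
\label{eq:U}
U(u)=\beta(t)\ip{A(x)}{x-u}+\Lambda(u)-\tfrac12\|u-x_0\|^2 .
\end{align}
A step with parameter $n\in\mathbb N$ advances the time to $t_+=t+1/n\leq1$. Put
\[
\beta=\beta(t),\qquad\beta_+=\beta(t_+),\qquad\tau=1-\beta/\beta_+,\qquad T(v)=(1-\tau)x+\tau v,
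\]
and define the step operators
\begin{align}
\label{eq:stepops}
\tilde P(v)=\beta_+P(T(v))-\nabla\Lambda+v-x_0,\qquad
\tilde G_i(v)=
\begin{cases}
\tau\beta_+G_i(T(v)),&i\in S\cap\IG,\\
\beta_+G_i(T(v)),&i\in S\cap\IA,\\
\tau\beta_+G_i(v),&i\in S\cap\IE.
\end{cases}
\end{align}
The map $T$ sends $\XM$ into $\XM$ and $\ZM$ into $\ZM$, and $\tilde P-\Id$ is monotone on $\XM$.
Thus these operators define an instance $\tilde\Pi(\XM',D',\epsilon')$ for any nonempty compact convex $\XM'\subseteq\XM$ with diameter bound $D'$ and any accuracy $\epsilon'$.
We mark its data with a tilde. In particular,
\begin{align}
\label{eq:tildeA}
\tilde A(v)=\beta_+A(T(v))-\nabla\Lambda+v-x_0,\qquad \tilde g_i=\beta_+\,g_i\circ T,
\end{align}
so $A(T(v))$ can be recovered from $\tilde A(v)$.

Algorithm~\ref{alg:step} solves the step VI on small balls, in the spirit of ball-oracle methods~\cite{ball20}, and moves the ball by projection onto a separating half-space, as in~\cite{ss99}.
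A \emph{run} is a sequence of steps that leads from the initial state to time $1$, so its parameters satisfy $\sum_k1/n_k=1$. Its output is $(x,A(x),\Lambda/\beta(1))$.
The guarded mode limits the cost of a single step, which will allow us to discard steps in Section~\ref{sec:universal}.

\begin{algorithm}[t]
\caption{Anchored Sliding Step}
\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{Input:} instance $\Pi$, state $(t,x,\Lambda)$, parameter $n$, and a mode, \emph{plain} or \emph{guarded}; in the guarded mode $n$ is a perfect square
\STATE Set $\rho=D_\Pi/\sqrt n$ and $c=c_0=\argmax_{u\in\XM}U(u)$
\FOR{$j=1,2,\dots$}
\STATE Obtain a certificate $(v,\tilde A(v),\tilde\ell)$, with gap function $\tilde\Gamma$, that solves the \emph{local instance} $\tilde\Pi(\XM\cap B(c,\rho),2\rho,\rho^2)$
\STATE Let $c'$ be the projection of $c$ onto $\{u\in\XM:\tilde\Gamma(u)\geq0\}$
\STATE \textbf{if} $\|c'-c\|\leq\rho/2$ \textbf{then return} the state $(t+1/n,\ T(v),\ \Lambda+\tilde\ell)$
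\STATE Set $c=c'$
\STATE \label{line:guard}\textbf{if} the mode is guarded and $j=\sqrt n$ \textbf{then} replace $c$ by the output point of a run of $\sqrt n$ plain steps, each with parameter $\sqrt n$, on $\tilde\Pi(\XM,D_\Pi,D_\Pi^2/\sqrt n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, let $v^*$ be the solution of the VI with operator $\tilde P+\sum_{i\in S}\tilde G_i$ on $\XM$.
We call an iteration of Algorithm~\ref{alg:step} \emph{unsuccessful} if it does not return.

\begin{lemma}
\label{lem:search}
Every certificate $(v,\tilde A(v),\tilde\ell)$ for the step operators satisfies
\begin{align}
\label{eq:cut}
\tilde\Gamma(v^*)\geq\|v-v^*\|^2 .
\end{align}
In an unsuccessful iteration, $\|c'-v^*\|^2\leq\|c-v^*\|^2-\rho^2/4$. In an iteration that returns,
\begin{align}
\label{eq:exit}
\max_{u\in\XM}\big\{\tilde\Gamma(u)-\tfrac12\|u-v\|^2\big\}\leq5\rho^2\qquad\text{and}\qquad\|v-v^*\|\leq3\rho .
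\end{align}
\end{lemma}

\begin{proof}
The operator $\tilde A$ is $1$-strongly monotone on $\XM$. Together with~\eqref{eq:sandwich}, this gives
\[
\tilde\Gamma(v^*)\geq\|v-v^*\|^2+\Big\langle\tilde P(v^*)+\sum_{i\in S}\tilde G_i(v^*),\,v-v^*\Big\rangle\geq\|v-v^*\|^2 .
\]
Hence $v^*$ belongs to the closed convex set onto which $c$ is projected, and $\|c'-v^*\|^2\leq\|c-v^*\|^2-\|c'-c\|^2$. This proves the second claim.

Now suppose that $\|c'-c\|\leq\rho/2$. Then $\tilde\Gamma\leq\rho^2$ on $\XM\cap B(c',\rho/2)$.
Let $u\in\XM$ and $s=2\|u-c'\|/\rho$. If $s\geq1$, the point $w=c'+(u-c')/s$ lies in $\XM\cap B(c',\rho/2)$, and $\tilde\Gamma(c')\geq0$ yields
\[
\tilde\Gamma(u)=s\tilde\Gamma(w)-(s-1)\tilde\Gamma(c')\leq s\rho^2=2\rho\|u-c'\| .
\]
If $s<1$, then $\tilde\Gamma(u)\leq\rho^2$. Since $\|v-c'\|\leq3\rho/2$, in both cases
\[
\tilde\Gamma(u)\leq2\rho\|u-v\|+3\rho^2 .
\]
The first bound in~\eqref{eq:exit} follows by maximizing over $\|u-v\|$. The second follows by taking $u=v^*$ and using~\eqref{eq:cut}.
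\end{proof}

The next lemma shows that the three updates in~\eqref{eq:stepops} are compatible. For each step, define
\[
Q=1+4\|c_0-v^*\|^2/\rho^2 .
\]

\begin{lemma}
\label{lem:potential}
The output of any completed run is a certificate that solves $\Pi$. Moreover, the steps of the run satisfy $\sum_kQ_k/n_k\leq161$.
\end{lemma}

\begin{proof}
Consider one step, and write $x_+=T(v)$ and $\Lambda_+=\Lambda+\tilde\ell$. Let $u\in\ZM$.
For $i\in S\cap\IG$, convexity gives
\begin{align*}
\beta_+h_i(x_+,u)-\beta h_i(x,u)
=\beta_+\big[g_i(T(v))-(1-\tau)g_i(x)-\tau g_i(u)\big]
\leq\tilde g_i(v)-\tilde g_i(u)=\tilde h_i(v,u).
\end{align*}
For $i\in S\cap\IE$, the left-hand side equals $\tau\beta_+\ip{G_i(u)}{v-u}=\tilde h_i(v,u)$.
Since $\tilde h(v,u)\leq\tilde\ell(u)$, induction shows that every state satisfies
\begin{align}
\label{eq:invariant}
\Lambda(u)\geq\beta(t)h(x,u)\qquad\text{for all }u\in\ZM .
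\end{align}
In particular, the output is a certificate.

Let $U_+$ be the function~\eqref{eq:U} of the new state. Expanding it around $v$ and using~\eqref{eq:tildeA}, we obtain the identity
\[
U_+(u)=U(v)+\tilde\Gamma(u)-\tfrac12\|u-v\|^2+\big[\beta_+\ip{A(x_+)}{x_+-v}-\beta\ip{A(x)}{x-v}\big].
\]
We have $\beta_+(x_+-v)=\beta(x-v)=-(\beta/\tau)(x_+-x)$. Therefore the bracket equals
\[
-(\beta/\tau)\ip{A(x_+)-A(x)}{x_+-x}\leq0 .
\]
Put $V=\max_\XM U$ and $V_+=\max_\XM U_+$. Strong concavity gives $U(v)\leq V-\frac12\|v-c_0\|^2$, so~\eqref{eq:exit} implies
\[
V_+\leq V-\tfrac12\|v-c_0\|^2+5D_\Pi^2/n .
\]
Let $r_k$ be the value of $\|v-c_0\|$ in step $k$. Initially $V=0$. Summing over the run, we find for the final state
\begin{align}
\label{eq:telescoped}
V+\tfrac12\sum_kr_k^2\leq5D_\Pi^2 .
\end{align}
The gap function of the output thus satisfies $\beta(1)\Gamma(u)=U(u)+\frac12\|u-x_0\|^2\leq6D_\Pi^2$ on $\XM$, that is, $\Gamma\leq\epsilon_\Pi$.

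Finally,~\eqref{eq:invariant} and $h(x,x)=0$ give $V\geq U(x)\geq-D_\Pi^2/2$. By~\eqref{eq:telescoped}, $\sum_kr_k^2\leq11D_\Pi^2$.
The second bound in~\eqref{eq:exit} gives $Q_k\leq73+8n_kr_k^2/D_\Pi^2$. Hence $\sum_kQ_k/n_k\leq73+88=161$.
\end{proof}

In the following theorem, the local instances of a guarded step include those of the inner run in line~\ref{line:guard}.

\begin{theorem}
\label{thm:reduction}
Let $K=6(2p+2)^{p+1}$. The following statements hold for any choice of solving certificates for the local instances.
\begin{enumerate}
\item[(a)] A guarded step with parameter $n$ returns after at most $167\sqrt n$ local instances.
\item[(b)] If step $k$ of a run of guarded steps uses $L_k$ local instances, then $\sum_kL_k/n_k\leq2^{15}$.
\item[(c)] Every local instance $\Pi'$ of a guarded step with parameter $n$ satisfies
\[
\kappa_i(\Pi')\leq K^2\kappa_i(\Pi)\,n^{-e_i}\qquad\text{for all }i\in S .
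\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:search}, a plain step returns after at most $Q$ iterations.
By Lemma~\ref{lem:potential}, the run in line~\ref{line:guard} therefore solves its instance with at most $161\sqrt n$ local instances.
By~\eqref{eq:cut}, its output point satisfies $\|c-v^*\|^2\leq D_\Pi^2/\sqrt n=\sqrt n\rho^2$, so at most $4\sqrt n+1$ iterations follow.
The total is at most $\sqrt n+161\sqrt n+4\sqrt n+1\leq167\sqrt n$, which proves (a).

If the inner run is not started, the step uses at most $Q$ local instances.
If it is started, the first $\sqrt n$ iterations were unsuccessful, so $\sqrt n\leq Q$.
In both cases $L_k\leq167Q_k$. Statement (b) follows from Lemma~\ref{lem:potential} and $167\cdot161\leq2^{15}$.

For (c), definitions~\eqref{eq:exponents} and~\eqref{eq:stepops} show that $\tilde G_i$ has the H\"older constant $\beta_+\tau^{b_i}H_i(\Pi)$.
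Bernoulli's inequality gives $\tau\leq(p+1)/(nt_+)$. Since $b_i\leq p+1$ and $t_+\leq1$,
\[
\beta_+\tau^{b_i}\leq6(p+1)^{p+1}\frac{D_\Pi^2}{\epsilon_\Pi}\,n^{-b_i}.
\]
Using $\sigma_i\leq p+1$ and~\eqref{eq:relations}, we obtain
\begin{align}
\label{eq:localkappa}
\kappa_i\big(\tilde\Pi(\XM\cap B(c,\rho),2\rho,\rho^2)\big)
=2^{\sigma_i}\beta_+\tau^{b_i}H_i(\Pi)\rho^{\sigma_i-2}\leq K\kappa_i(\Pi)\,n^{-e_i}.
\end{align}
In the same way, the instance in line~\ref{line:guard} has $\kappa_i\leq K\kappa_i(\Pi)n^{1/2-b_i}$.
Applying~\eqref{eq:localkappa} to that instance with parameter $\sqrt n$ shows that its local instances have
\[
\kappa_i\leq K^2\kappa_i(\Pi)\,n^{1/2-b_i-e_i/2}\leq K^2\kappa_i(\Pi)\,n^{-e_i},
\]
where the last inequality uses $e_i\leq2b_i-1$.
\end{proof}

\section{Universal Tensor Sliding Method}
\label{sec:universal}

We now specify how the local instances are solved.
By Theorem~\ref{thm:reduction}, a parameter $n$ of order $\kappa_i^{1/e_i}$ makes component $i$ so well approximated on each ball that it can be replaced by its Taylor model.
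The resulting instance has one live component fewer and is solved recursively.
The component that needs the fewest calls should be replaced first, but neither the numbers of calls nor their order is known.

UTS, presented in Algorithm~\ref{alg:uts}, keeps a global estimate $N_i$ for each component and always replaces the live component with the smallest estimate.
As in~\cite{lll22}, the model is tested against the true operator value.
A failed test increases only the estimate of the responsible component and discards only the current step.
Restarting the whole run instead would repeat the work spent on the other components and would cost a logarithmic factor.

\begin{algorithm}[t]
\caption{Universal Tensor Sliding Method}
\label{alg:uts}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\ZM$, $D$, accuracy $\epsilon>0$, orders $p_1,\dots,p_m$, and the set $\IG$
\STATE Set the global variables $N_1=\dots=N_m=1$ and \textbf{output} $\textsc{Solve}(\Pi_0,1)$
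\STATE \textbf{procedure} $\textsc{Solve}(\Pi,R)$
\STATE \textbf{if} $S=\emptyset$ \textbf{then return} $(x,P(x),0)$, where $x$ solves the VI with operator $P$ on $\XM$
\STATE Choose $x_0\in\XM$ and start from the state $(t,x,\Lambda)=(0,x_0,0)$
\WHILE{$t<1$}
\STATE Choose $i\in S$ with the smallest $N_i$ and set $n=N_i/R$
\STATE Attempt a guarded step with parameter $n$. Process each of its local instances $\Pi'$, with set $\XM'$, center $c$, radius $\rho$ and operators $P'$, $G_j'$, as follows:
\STATE \quad \label{line:first}Call oracle $i$ to form the Taylor model $M$ of $G_i'$ at $c$
\STATE \quad \label{line:mono}\textbf{Fail} if $P'+M$ is not monotone on $\XM'$
\STATE \quad Form $\Pi''$ from $\Pi'$ by removing $i$ from $S$, replacing $P'$ by $P'+M$, and halving the accuracy
\STATE \quad Compute $(v,A''(v),\ell'')=\textsc{Solve}(\Pi'',N_i)$
\STATE \quad \label{line:value}Call oracle $i$ to evaluate $G_i'(v)$, and \textbf{fail} if $\|G_i'(v)-M(v)\|>\rho/4$
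\STATE \quad \label{line:last}Use the certificate~\eqref{eq:correct} for $\Pi'$
\STATE At the first failure, abandon the attempt, keep the old state, and set $N_i=4N_i$. If no failure occurs, move to the state returned by the step
\ENDWHILE
\STATE \textbf{return} $(x,A(x),\Lambda/\beta(1))$
\end{algorithmic}
\end{algorithm}

In line~\ref{line:last}, the model value is exchanged for the true value. The certificate for $\Pi'$ is
\begin{align}
\label{eq:correct}
\begin{cases}
\big(v,\ A''(v)-M(v)+G_i'(v),\ \ell''\big),&i\in\IA,\\[2pt]
\big(v,\ A''(v)-M(v),\ u\mapsto\ell''(u)+\ip{G_i'(v)}{v-u}\big),&i\notin\IA .
\end{cases}
\end{align}
We first verify this construction.

\begin{lemma}
\label{lem:model}
Suppose that the recursive call in lines~\ref{line:first}--\ref{line:last}, if it is made, solves $\Pi''$.
If neither test fails, then~\eqref{eq:correct} solves $\Pi'$. If $\kappa_i(\Pi')\leq1/4$, then neither test fails.
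\end{lemma}

\begin{proof}
In both cases of~\eqref{eq:correct}, the second entry is $A'(v)$.
The third entry bounds $h'(v,\cdot)$ on $\ZM$ by~\eqref{eq:sandwich}. Thus~\eqref{eq:correct} is a certificate, and for $u\in\XM'$ its gap function satisfies
\[
\Gamma'(u)=\Gamma''(u)+\ip{G_i'(v)-M(v)}{v-u}\leq\frac{\rho^2}{2}+\frac\rho4\cdot2\rho=\rho^2 .
\]

If $\kappa_i(\Pi')\leq1/4$, then $H_i(\Pi')\rho^{\sigma_i-2}\leq1/4$.
The first bound in~\eqref{eq:taylor} shows that the test in line~\ref{line:value} is passed.
If $p_i=1$, then $M$ is constant and $P'+M$ is monotone.
If $p_i\geq2$, the second bound in~\eqref{eq:taylor} shows that $M-G_i'$ is $\frac14$-Lipschitz on $\XM'$. Hence
\[
P'+M=(P'-\Id)+G_i'+(\Id+M-G_i')
\]
is a sum of three operators that are monotone on $\XM'$.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:monotone}, \ref{ass:bound} and~\ref{ass:holder} hold.
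Then Algorithm~\ref{alg:uts} terminates and outputs an $\epsilon$-weak solution of~\eqref{eq:VI}, together with a certificate.
For every $i=1,\dots,m$, the number of calls to oracle $i$ is at most
\begin{align}
\label{eq:main}
C_p^{\,m}\left(1+\Big(\frac{H_iD^{p_i+\nu_i}}{\epsilon}\Big)^{1/e_i}\right),
\end{align}
where $e_i$ is given by~\eqref{eq:exponents} and $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
We say that a call $\textsc{Solve}(\Pi,R)$ has depth $k=m-|S|$.

We first check that the steps are well defined.
All estimates are powers of $4$ and never decrease.
At every call, $R$ is a power of $4$ and $N_j\geq R$ for all $j\in S$. This is true at the root, and it is inherited because the recursive call receives the smallest live estimate.
Hence, within one call, the parameters $n$ form a nondecreasing sequence of powers of $4$.
The current time is therefore a multiple of $1/n$, and $t<1$ implies $t+1/n\leq1$.
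Also, $N_i$ is constant during an attempt with index $i$, since $i$ is not live in the recursive calls.

Next we bound the estimates. We claim that every call of depth $k$ satisfies
\begin{align}
\label{eq:depth}
\kappa_j(\Pi)\leq(2K^2)^k\kappa_jR^{-e_j}\qquad\text{for all }j\in S .
\end{align}
This holds at the root. If it holds for a call, then Theorem~\ref{thm:reduction}(c) and $nR=N_i$ give
\begin{align}
\label{eq:localdepth}
\kappa_j(\Pi')\leq K^2(2K^2)^k\kappa_jN_i^{-e_j}\qquad\text{for all }j\in S
\end{align}
for its local instances. Halving the accuracy doubles these numbers, which proves~\eqref{eq:depth} for $\Pi''$.
By~\eqref{eq:localdepth} with $j=i$ and Lemma~\ref{lem:model}, an attempt with index $i$ can fail only if $N_i^{e_i}<4(2K^2)^m\kappa_i$.
Since $e_i\geq1/2$, at all times
\begin{align}
\label{eq:Nbar}
N_i\leq\bar N_i:=64\,(2K^2)^{2m}\big(1+\kappa_i^{1/e_i}\big).
\end{align}

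We now show by induction on $|S|$ that every call terminates and solves its instance. This is clear for $S=\emptyset$.
Otherwise, the induction hypothesis and Lemma~\ref{lem:model} show that each local instance is either solved or causes a failure.
A failed attempt is an initial part of a complete guarded step, because it could be continued with exact solutions of the local instances.
By Theorem~\ref{thm:reduction}(a), every attempt thus processes at most $167\sqrt n$ local instances.
By~\eqref{eq:Nbar}, there are finitely many failures and the parameters $n$ are bounded.
The successful attempts therefore form a completed run, which solves $\Pi$ by Lemma~\ref{lem:potential}.
At the root, this gives an $\epsilon$-weak solution.

It remains to count the oracle calls.
To a local instance processed in an attempt with index $i$, assign the weight $1/N_i=1/(nR)$, using the current estimate.
Let $W_{k+1}$ be the total weight of the local instances processed by all calls of depth $k$, and let $W_0=1$.
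Each local instance creates at most one recursive call, whose value of $1/R$ equals its weight. Hence the sum of $1/R$ over all calls of depth $k$ is at most $W_k$.

By Theorem~\ref{thm:reduction}(b), the successful attempts of one call have total weight at most $2^{15}/R$.
A failed attempt has weight at most $167\sqrt n/N_i\leq167N_i^{-1/2}$.
During the entire algorithm, there is at most one failure for each index $i$ and each value $N_i=4^j$.
All failed attempts together thus have weight at most $167m\sum_{j\geq0}2^{-j}=334m$. Consequently,
\[
W_{k+1}\leq2^{15}W_k+334m .
\]
This gives $W_k\leq(1+m)2^{15k}$ and $\sum_{k=1}^mW_k\leq2^{17m}$.

Oracle $i$ is called only for local instances in attempts with index $i$, and at most twice for each.
Each of them has weight at least $1/\bar N_i$.
The number of calls is therefore at most $2\cdot2^{17m}\bar N_i$, which proves~\eqref{eq:main}.
\end{proof}

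\begin{remark}
\label{rem:tests}
The algorithm does not use $\nu_i$ or $H_i$, so~\eqref{eq:main} holds with the best admissible pair for each component.
The test in line~\ref{line:mono} concerns an explicit polynomial and needs no oracle call.
It can be omitted when $p_i\leq2$, since $M$ is then constant, or affine and monotone.
If the smoothness parameters are known, we may initialize $N_i$ as the least power of $4$ with $N_i\geq1$ and $N_i^{e_i}\geq4(2K^2)^m\kappa_i$.
The same proof shows that no failure occurs and that~\eqref{eq:main} holds. In that case both tests can be omitted for all orders.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

To show that~\eqref{eq:main} is optimal, it suffices to set all components but one to zero.
Lower bounds with the exponents $e_i$ are known for the objective residual in convex minimization~\cite{gn15,ass19,gn20} and, when $\nu_i=1$, for the tangent residual of VIs~\cite{hzhang26,jy26}.
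They do not directly apply to the weak gap, which is a weaker criterion, so we include a proof.
The operators below are variants of the standard chain constructions, and the random embedding follows the idea of~\cite{ws16}.

Fix an index $i$ and write $\sigma=\sigma_i$ and $e=e_i$. In this section, $C$ and $C'$ denote constants that depend only on $p_i$.

\begin{lemma}
\label{lem:chain}
Let $J\geq1$ be an integer and $\delta=1/(2J)$.
There are a monotone operator $\Phi=\theta\,\Id+\Psi$ on $\RB^J$, with $\theta=1$ if $i\in\IA$ and $\theta=0$ otherwise, a point $u$, and numbers $r,\gamma>0$ such that:
\begin{enumerate}
\item[(a)] $\Phi$ satisfies Assumption~\ref{ass:holder} on $\RB^J$ with constant $C$, and it is a convex gradient if $i\in\IG$;
\item[(b)] on $O_j=\{x:|x_l|<\delta\text{ for all }l\geq j\}$, the map $\Psi$ depends only on $x_1,\dots,x_j$, and $\Psi_l=0$ for $l>j$;
\item[(c)] $\|u\|\leq r$, $r^\sigma/\gamma\leq CJ^{e}$, and $\ip{\Phi(u)}{x-u}\geq\gamma$ for all $x\in O_J$.
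\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf e_J$ be the last coordinate vector.
Suppose first that $p_i\geq2$.
Fix a $C^\infty$ function $\psi$ with $0\leq\psi'\leq1$, $\psi(s)=0$ for $s\leq1$, and $\psi(s)=s-2$ for $s\geq3$. Let $x_0$ denote the constant $4J$.

For $i\in\IA$, set $\Psi_j(x)=-\psi(x_{j-1})$. This map is nonexpansive, so $\Phi=\Id+\Psi$ is monotone.
With $u_j=4J-2j$ for $j<J$ and $u_J=J$, we have $\Phi(u)=-J\mathbf e_J$. Thus (c) holds with $r=4J^{3/2}$ and $\gamma=J^2/2$.

For $i\in\IG$, let $\Phi$ be the gradient of the convex function $\sum_{j=1}^J\int_0^{x_{j-1}-x_j}\psi(s)\,ds$.
With $u_j=4J-3j$, we have $\Phi(u)=-\mathbf e_J$. Thus (c) holds with $r=4J^{3/2}$ and $\gamma=J/2$.

In both cases, (b) holds because $\psi$ vanishes on $(-\infty,1]$.
For $k\geq1$, the $k$-th derivative of the map that applies $\psi$ to each coordinate has norm at most $\sup|\psi^{(k)}|$.
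Hence $\nabla^{p_i-1}\Phi$ and $\nabla^{p_i}\Phi$ are bounded independently of $J$. Together with $\min\{1,s\}\leq s^{\nu_i}$, this gives (a).

Now suppose that $p_i=1$.
For $i\in\IG$, let $L$ be the identity matrix and $a=2$. For $i\in\IE$, let $L$ be the lower triangular matrix of ones and $a=1/J$.
In both cases $\ip{Ly}{y}\geq\|y\|^2/2$.
Put $w=(a,2a,\dots,Ja)$, let $y(x)$ be the unique solution of the VI with operator $y\mapsto Ly+x+w$ on the unit simplex, and set $\Phi(x)=-y(x)$.
Adding the inequalities that define $y(x)$ and $y(x')$ gives
\[
\ip{\Phi(x)-\Phi(x')}{x-x'}\geq\tfrac12\|\Phi(x)-\Phi(x')\|^2 .
\]
So $\Phi$ is monotone and $2$-Lipschitz, and its range has diameter at most $\sqrt2$.
When $L$ is the identity, $\Phi$ is the gradient of $x\mapsto\max_y\{-\ip{x+w}{y}-\|y\|^2/2\}$, where $y$ ranges over the simplex. This proves (a).

A point $y$ of the simplex equals $y(x)$ exactly when it is supported on the minimal entries of $Ly+x+w$.
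For $x\in O_j$ and $l>j$, entry $l$ minus entry $j$ is strictly larger than $(Ly)_l-(Ly)_j-2\delta+a\geq0$.
Hence $y(x)$ is supported on the first $j$ coordinates. It is then the unique solution of the VI on that face, which involves only $x_1,\dots,x_j$. This proves (b).

Finally, take $u=(4J,\dots,4J,J)$ for $i\in\IG$ and $u=(3,\dots,3,1)$ for $i\in\IE$.
The last entry of $L\mathbf e_J+u+w$ is minimal, so $\Phi(u)=-\mathbf e_J$.
Thus (c) holds with $(r,\gamma)=(4J^{3/2},J/2)$ and $(r,\gamma)=(3J^{1/2},1/2)$, respectively.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is $c>0$, depending only on $p_i$, with the following property.
Let $H_i,D,\epsilon>0$ and $J=\lfloor c\,\kappa_i^{1/e_i}\rfloor\geq1$, and let $\ZM$ be a ball of diameter $D$ in a suitable dimension.
For every randomized algorithm that makes fewer than $J$ calls to oracle $i$, there is a problem satisfying Assumptions~\ref{ass:monotone}, \ref{ass:bound} and~\ref{ass:holder}, with $F_j=0$ for $j\neq i$, on which its output is not an $\epsilon$-weak solution with probability at least $3/4$.
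\end{theorem}

\begin{proof}
Take the data of Lemma~\ref{lem:chain}.
Let $\xi_1,\dots,\xi_J$ be independent uniformly distributed unit vectors in $\RB^k$, where $k\geq4J^2r^2/\delta^2$.
Define the isometry $\Xi x=(x_1\xi_1,\dots,x_J\xi_J)\in(\RB^k)^J$, and on $B(0,r)$ consider
\[
\hat F(z)=\theta z+\Xi\Psi(\Xi^\top z)=\Xi\Phi(\Xi^\top z)+\theta(z-\Xi\Xi^\top z).
\]
This operator is monotone and inherits property (a).
Let $\hat F^{(j)}$ be given by the first formula with $\xi_{j+1},\dots,\xi_J$ replaced by zero.
By (b), $\hat F$ and $\hat F^{(j)}$ agree near every $z$ with $\Xi^\top z\in O_j$.

We may assume that the algorithm makes exactly $J-1$ calls. Simulate it by answering the $j$-th call with $\hat F^{(j)}$.
Let $z^1,\dots,z^{J-1}\in B(0,r)$ be the queries and $z^J\in B(0,r)$ the output.
Then $z^j$ is independent of $\xi_j,\dots,\xi_J$, so Chebyshev's inequality gives
\[
\Pr\big(|(\Xi^\top z^j)_l|\geq\delta\big)\leq r^2/(k\delta^2)\qquad\text{for }l\geq j .
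\]
With probability at least $3/4$, we therefore have $\Xi^\top z^j\in O_j$ for all $j$.
On this event the simulation coincides with the run on $\hat F$, and (c) gives
\[
\gap(z^J)\geq\ip{\hat F(\Xi u)}{z^J-\Xi u}=\ip{\Phi(u)}{\Xi^\top z^J-u}\geq\gamma .
\]
By averaging, the same probability bound holds for some fixed $\Xi$.

To rescale, put $s=D/(2r)$ and $F_i(z)=\frac{2\epsilon}{\gamma s}\hat F(z/s)$.
The lower bound on the gap becomes $2\epsilon$, and the H\"older constant is at most $2C\epsilon/(\gamma s^\sigma)\leq C'\epsilon J^e/D^\sigma$, where $C'\geq1$.
Since $e\geq1/2$, this is at most $H_i$ for $c=(C')^{-2}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The closest earlier methods are the anchored tensor methods of~\cite{xzhang26,jy26} and the first-order sliding methods of~\cite{lan16,lo21}.
The weights in~\eqref{eq:stepops} explain why neither scheme gives Theorem~\ref{thm:main} by itself.
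An anchored method gives a gradient the weight $\beta_+$ instead of $\tau\beta_+$, which loses a factor $n$ in Theorem~\ref{thm:reduction}(c).
Accelerated mirror-prox evaluates the monotone part at $v$ instead of $T(v)$, which gives the exponent $\sigma_i/2$ of~\cite{lll22}.
This is optimal at order one, but not when $\sigma_i>2$.
In~\eqref{eq:U}, the gradients are accumulated in $\Lambda$, while $A$ enters only through its current value.
This allows both to be evaluated at the slowly moving point $T(v)$.

The certificate also controls stronger criteria than the weak gap.
If all indices lie in $\IA$, it bounds the strong gap $\max_{u\in\ZM}\ip{F(x)}{x-u}$.
If all lie in $\IG$, it bounds the objective residual of $\sum_if_i$.
For $\min_x\max_yf(x)+\phi(x,y)-g(y)$ with $f$ and $g$ in $\IG$ and a convex-concave coupling in $\IA$, it bounds the duality gap.
We do not claim a bound on the tangent residual.

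Our results concern oracle complexity for a fixed number of components.
The constant in~\eqref{eq:main} is exponential in $m$, and we do not know whether a polynomial dependence is possible.
The number of model subproblems is of the order of the total number of oracle calls, but we do not bound their arithmetic cost.
In particular, the monotonicity test can be expensive when $p_i\geq3$ and the smoothness parameters are unknown.
In the other cases it is unnecessary by Remark~\ref{rem:tests}, and the method only solves convex projection problems and monotone polynomial VIs.

\section{Conclusion}
We have presented a universal tensor sliding method for monotone variational inequalities whose components have H\"older continuous derivatives of different orders.
Without knowing any H\"older parameter or constant, it attains the optimal oracle complexity of every component at the same time.
Convex gradients are queried at the rate of convex minimization, and the other components at the optimal rate for monotone operators of their own smoothness.

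\end{document}
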